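# An Infinite Run of Cone Adaptation in Exact Concave Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cone adaptation deepens concavity cuts so that a pure cutting plane algorithm for concave minimization is finite for every tolerance $\varepsilon>0$. For $\varepsilon=0$, Porembski (2002) added safeguards and gave an implementation that was stated to be finite, in particular for strictly concave objectives. We construct a polytope in $\mathbb R^3$, with real data, on which maximizing the Euclidean norm with $\varepsilon=0$ leads, for a suitable choice of local optima, to an infinite run that never finds a global optimum. Hence the safeguards cannot be omitted. For suitably scaled constraints the same run is also a run of the implementation, whose finiteness theorem is therefore false as stated. A variant is a fixed instance with runs of $\Omega(\log(1/\varepsilon))$ cuts. Finally, we give a parameter-free safeguard that is finite and exact under Porembski's FC condition.

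**Key words:** Concave minimization, Cutting plane, Concavity cut, Cone adaptation, Finite convergence, Counterexample.

## 1. Introduction

We study cutting plane algorithms for the problem
$$\min\{f(x)\mid x\in P\},\tag{1.1}$$
where $P=\{x\in\mathbb R^n\mid Ax\le b\}$ is a full-dimensional polytope and $f:\mathbb R^n\to\mathbb R$ is a concave function with compact level sets $L(\gamma)=\{x\mid f(x)\ge\gamma\}$.

Such an algorithm repeatedly finds a locally optimal vertex and cuts it off, keeping all points that improve on the incumbent by more than a tolerance $\varepsilon$. The classical cut is the concavity cut of Tuy (1964). Examples of nonconvergence have long been known for related methods: Zwart (1973) gave them for Ritter's method and for Tuy's cone splitting method, and Gurlitz and Jacobsen (1991) for Tuy cuts in reverse convex programming. Deeper cuts are still being developed, for instance by Qu, Zeng and Lou (2023) for quadratic objectives.

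Cone adaptation (Porembski, 2001) is a deepening procedure that guarantees finiteness whenever $\varepsilon>0$. Porembski (2002) asked what happens for $\varepsilon=0$. He kept the cuts and added safeguards that look for vertices and edges of $P$ near the boundary of the level set. Under a condition called FC, which all strictly concave objectives satisfy, his Theorem 3.3 asserts finiteness for idealized safeguards that use unknown sets and constants. His Theorem 4.1 asserts it for an implementation with an adaptive slack threshold. That paper does not show that any safeguard is needed, and we know of no earlier infinite run of cone adaptation.

We show that the safeguards are needed, even for maximizing the Euclidean norm in $\mathbb R^3$ (Theorem 4.1 below). A variant of the example shows that on one fixed instance the number of cuts can grow at least like $\log(1/\varepsilon)$ (Corollary 4.1). With suitably scaled constraints, the example also refutes the finiteness theorem for the implementation (Theorem 4.2). We then repair the implementation (Theorem 5.1).

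The examples use the algorithm's freedom to start each local search at any vertex. Their data are real numbers, some of which come from a fixed point argument. We make no claim about rational data or, in Theorem 4.2, about normalized constraints. The idealized scheme is not contradicted.

In the construction, the cuts converge to a plane through two vertices of $P$ that lie on the boundary of the level set. These vertices limit the depth of the cuts, but never span an edge of an adapted cone. Two consecutive cuts meet a facet of $P$ in an almost flat vertex, which is cut next. The main difficulty is to make this vertex a local optimum. For the Euclidean norm its edges must be very short, which requires control of the cuts to second order.

Section 2 recalls the algorithms. Section 3 analyzes a recurrence for the cutting planes, and Section 4 turns one of its orbits into a run. Section 5 contains the repair.

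## 2. Cone adaptation and its safeguards

The definitions in this section are those of Porembski (2002). Let $P_k$ be the current polytope, $\hat f$ the incumbent value, and $L=L(\hat f-\varepsilon)$. A vertex of $P_k$ is a *local optimum* if no adjacent vertex has a smaller value. The search phase pivots to strictly better neighbors from an arbitrary starting vertex, so it can return any local optimum $x_0$. The *exit point* of a ray starting in $L$ is its last point in $L$. The cut at $x_0$ is derived in four steps.

**(C1)** Compute the concavity cut $c^{\mathsf T}(x-x_0)\ge1$. It is satisfied by the exit points of the edge rays at $x_0$, and its hyperplane passes through all of them if $x_0$ is nondegenerate.

**(C2)** Let $o$ be the exit point of the ray $x_0-\lambda c$, $\lambda\ge 0$, and let $K$ be the smallest cone with apex $o$ containing $P_k$. We call the vertices of $P_k$ that span the edges of $K$ the *horizon vertices*. If one of them is better than the incumbent, the incumbent is updated. Let $E_i$ be the exit points of the edges of $K$.

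**(C3)** Put $\beta=\min_i c^{\mathsf T}(E_i-x_0)$. Let $\breve E_i$ be the points where the edges of $K$ meet the hyperplane $c^{\mathsf T}(x-x_0)=\beta$.

**(C4)** Add the cut $d^{\mathsf T}(x-x_0)\ge1$, where $d$ solves
$$\min\{c^{\mathsf T}d\mid d^{\mathsf T}(E_i-x_0)\ge1,\ \ d^{\mathsf T}(\breve E_i-x_0)\le1\ \text{ for all } i\}.\tag{2.1}$$

The *plain algorithm* alternates search phases with these cuts until $P_k$ is empty.

The *safeguarded implementation* (Porembski, 2002, Section 4) uses $\varepsilon=0$, an irredundant system $Ax\le b$, and a threshold $\varphi$ with a prechosen initial value $\varphi_1>0$. Call a row *near* at $x$ if its slack at $x$ is at most $\varphi$. Before cutting, the implementation examines $x_0$ and the horizon vertices. The order is left open, and we take $x_0$ first. Only the following cases will occur for an examined point $x$.

**(I1)** (Case 1.a.ii.A.) The near rows are those tight at a vertex $y$ of $P$ with $y\in P_k$ and $f(y)\ge\hat f$. The iteration then ends with a cut at $y$. This is a concavity cut if $f(y)=\hat f$, and is given by (C1)–(C4) otherwise.

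**(I2)** (Case 2.a.ii.) The near rows define a line containing an edge of $P$ whose endpoints have values at least $\hat f$. If the orthogonal projection of $x$ onto the line lies in the edge, then $x$ passes. Otherwise $\varphi$ is halved and $x$ is examined again.

**(I3)** (Case 4.) The near rows have rank less than $n-1$. Then $x$ passes.

If all points pass, the cut (C4) at $x_0$ is added. Theorem 4.1 of Porembski (2002) states that this algorithm is finite if every incumbent value satisfies the following condition.

**FC** *If $x',x''\in L(\hat f)$ lie on edges of $P$, then no point of $[x',x'']$ other than $x'$ and $x''$ lies on $\operatorname{bd}L(\hat f)$.*

## 3. A recurrence for the cutting planes

### 3.1. THE SETTING

Let $\delta>0$ be small. We write $(p,w)=(u,v,w)$ for the point with Euclidean coordinates $(u,v,\delta^2w)$. We call $p$ its projection and $w$ its height. The objective is $f=-q$, where
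$$q(p,w)=|p|^2-650-2\delta w+\delta^4w^2 .$$
Up to an additive constant, $q$ is the squared Euclidean distance from the point with Euclidean coordinates $(0,0,1/\delta)$. Thus (1.1) is norm maximization after a translation, and FC holds.

Put
$$a=\sqrt{650},\qquad \rho=\tfrac{13}{24},\qquad y_\pm=(\pm a,0),\qquad p^*=(-22,11),$$
$$\omega_0=1+\sqrt{1+45\delta^2},\qquad 650\,\kappa_\pm=\rho-(1-\rho)\,\frac{\delta^2(650-y_\pm\cdot p^*)}{\omega_0}.$$
For small $\delta$ we have $0<650\kappa_\pm<1$. A bar denotes the reflection $v\mapsto-v$, applied to points or to functions of $p$.

Let $W$ be the polyhedron given by the ten inequalities
$$\begin{aligned}
G_1^\pm:&& -2u\pm v-55&\le w,\\
G_2^\pm:&& -3u\pm v-77&\le \tfrac32 w,\\
G_3^\pm:&& u\pm22v-220&\le\tfrac{13}4w,\\
G_4^\pm:&& -8(u+a)\pm v&\le 8a\delta\kappa_-w,\\
G_5^\pm:&& u-a\pm2v&\le a\delta\kappa_+w .
\end{aligned}$$
We use the same names for the corresponding planes and facets. The polyhedron is invariant under the reflection. Its section at $w=0$ is the octagon $F$ with corners $y_\pm$, $p^*$, $\bar p^*$ and
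$$\tfrac15\big(77-8a,\ \pm8(77-3a)\big)\approx(-25.39,\pm0.82),$$
$$\tfrac1{20}\big(22a-440,\ \pm(220-a)\big)\approx(6.04,\pm9.73).$$
We have $q=0$ at $y_\pm$ and $q<0$ at the other six corners. The plane $G_1^+$ touches $F$ only at $p^*$.

Ten edges of $W$ rise from the corners of $F$: two from each of $p^*$ and $\bar p^*$, and one from every other corner. Those at $p^*$ are $G_1^+\cap G_2^+$ and $G_1^+\cap G_3^+$, with directions $(-24,0,48)$ and $(-20,8,48)$. Those at $y_\pm$ lie on the lines
$$p=(1+\delta\kappa_\pm w)\,y_\pm .\tag{3.1}$$

All coefficients of $w$ above are positive. Therefore $W\cap\{w\le0\}$ projects into $F$, and the point $o^*=(p^*,\omega_0/\delta^3)$ is interior to $W$. Note that $q(o^*)=0$.

### 3.2. ONE STEP OF THE RECURRENCE

Let $\theta,\eta$ be affine functions of $p$ close to
$$\theta^*=(37-v)/\rho,\qquad \eta^*=37+v.$$
With $H=37(1-\rho)/\rho$ we have $\theta^*-\eta^*=H(1-v/11)$. Let $s>0$ and $\nu\ge0$ be small, and put $\varepsilon=2\delta s\nu$. From the planes $w=s\theta$ and $w=s\eta$ we construct a third one. Lemma 4.1 will identify it with the cut (C4).

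1. Let $x_0=(p_0,s\eta(p_0))$ be the common point of the two planes and $G_1^+$.
2. The lines $\{w=s\theta=s\eta\}$, $G_1^+\cap\{w=s\eta\}$ and $G_1^+\cap\{w=s\theta\}$ meet the sphere $q=\varepsilon$ in points with projections $e_0,e_1,e_2$ near $(23,11)$, $(-25,5)$, $(-19,17)$, respectively. Let $w=s\tau(p)$ be the plane through these points.
3. Let $o$ be the point where the upward Euclidean normal to this plane, drawn from $x_0$, meets the sphere.
4. Let $b_\pm$ be the points of the lines (3.1) on $w=s\eta$. Let $X_\pm$ be the second intersection of the line $ob_\pm$ with the sphere.
5. Let $\Pi$ be the plane through $X_-$ parallel to $w=s\tau$. The *hinge* is the intersection of $\Pi$ with the plane spanned by $o$ and the line $G_4^-\cap\{w=s\eta\}$. It contains $X_-$.
6. Let $w=s\psi(p)$ be the plane through the hinge and $X_+$.

Write $\partial=\partial_u-8\partial_v$.

LEMMA 3.1. *The points $p_0,e_i$ and the coefficients of $\tau,\psi$ extend to analytic functions of $(\theta,\eta,s,\nu,\delta)$ near $(\theta^*,\eta^*,0,0,0)$. If $\nu=0$, and either $\delta=0$ or $(\theta,\eta,s)=(\theta^*,\eta^*,0)$, then $|e_i|^2=650$ and*
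$$\psi(y_\pm)=\rho\,\eta(y_\pm),\qquad \partial\psi=\partial\tau .\tag{3.2}$$

*Proof.* We apply the implicit function theorem at each step. The point $p_0$ solves $\theta=\eta$ and $-2u+v-55=s\eta$. At the base point, each $e_i$ is a transversal intersection of a line with the circle $|p|^2=650$. The equation of the sphere reduces to this circle whenever $\delta s=0$. The function $\tau$ interpolates the values $\eta(e_0),\eta(e_1),\theta(e_2)$.

Write $o=(p_o,\omega/\delta^3)$. Then
$$p_o=p_0-\delta s\,(\omega-\delta^3s\eta(p_0))\nabla\tau,\qquad \omega^2-2\omega+\delta^2(|p_o|^2-650-\varepsilon)=0 .$$
At $\delta=0$ the root $\omega=2$ is simple, so $\omega$ and $p_o$ are analytic. At $(\theta,\eta,s)=(\theta^*,\eta^*,0)$ they equal $\omega_0$ and $p^*$.

In step 4 we omit the subscript $\pm$. We have $b=(p_b,sm)$, where $p_b=(1+\delta\kappa sm)y$ and $m=\eta(p_b)$. The point of the line $ob$ at height $s(m-r)$ has projection $y+\delta s\zeta$, where
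$$\zeta=\kappa my+\frac{r\delta^2(p_b-p_o)}{\omega-\delta^3sm}.$$
After division by $2\delta s$, the equation $q=\varepsilon$ reads
$$y\cdot\zeta+\tfrac12\delta s|\zeta|^2-(m-r)+\tfrac12\delta^3s(m-r)^2=\nu .$$
Its derivative in $r$ is $1$ at $\delta=0$, so $r$ is analytic. In both cases of the lemma $\delta s=0$, and the equation becomes
$$\big(1+\delta^2(650-y\cdot p^*)/\omega_0\big)\big(r-(1-\rho)m\big)=0 .$$
Hence $m-r=\rho\eta(y)$ in these cases.

Let $\ell(p)=-8(u+a)-v$. The second plane in step 5 has the equation $\ell(p)-8a\delta\kappa_-w=\mu\,(w-s\eta(p))$, where
$$\mu=\delta\,\frac{\delta^2\ell(p_o)-8a\kappa_-\omega}{\omega-\delta^3s\eta(p_o)} .$$
On $\Pi$ the height is $s$ times an affine function with analytic coefficients. The projected hinge therefore has an equation $\ell(p)=\delta s\,\ell_1(p)$, where $\ell_1$ is affine with analytic coefficients. Its direction is $(1,-8)$ when $\delta s=0$.

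Finally, $\psi$ is determined by its two values $\psi(y+\delta s\zeta)=m-r$ and by the requirement that $\psi-\tau$ be constant along the projected hinge. This proves analyticity and (3.2). □

Let $\tau^*,\psi^*$ be the values of $\tau,\psi$ at $(\theta,\eta,s,\nu)=(\theta^*,\eta^*,0,0)$. Interpolation and (3.2) give, for every small $\delta$,
$$\tau^*=\eta^*+\frac{H(u-8v+65)}{165},\qquad \psi^*=\rho(37-v),\qquad \tau^*-\psi^*=\frac{H(8u+v+1235)}{1320}.\tag{3.3}$$

For the next step we discard $\theta$, reflect, and replace $s$ by $\rho s$. This defines the map
$$\Phi(\theta,\eta,s,\nu)=(\bar\eta/\rho,\ \bar\psi/\rho).$$
By (3.3), $\Phi(\theta^*,\eta^*,0,0)=(\theta^*,\eta^*)$.

### 3.3. AN INFINITE ORBIT

We do not need this fixed point to be stable. The following lemma is a standard application of the method of Perron (1929), and we include the proof.

LEMMA 3.2. *Let $\Psi(X,s)\in\mathbb R^N$ be of class $C^2$ near $(0,0)\in\mathbb R^N\times\mathbb R$. Suppose that $\Psi(s\xi,s)=\rho s\xi+O(s^2)$ for some $\xi$. Then there is a sequence, defined for all large $k$, with $X_{k+1}=\Psi(X_k,\rho^k)$ and $X_k=\rho^k\xi+o(\rho^k)$.*

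*Proof.* Let $M=D_X\Psi(0,0)$. Choose $r\in(\rho^2,\rho)$ that is not the modulus of an eigenvalue of $M$. Let $\pi_<,\pi_>$ be the spectral projections for moduli below and above $r$.

Substituting $X_k=\rho^k\xi+Z_k$ gives $Z_{k+1}=MZ_k+R_k(Z_k)$. Here $R_k(0)=O(\rho^{2k})$, and $R_k$ has Lipschitz constant $O(\rho^k)$ on $|Z|\le r^k$. Consider the operator
$$(TZ)_k=\sum_{j=k_0}^{k-1}M^{k-1-j}\pi_<R_j(Z_j)-\sum_{j\ge k}M^{k-1-j}\pi_>R_j(Z_j),$$
where negative powers are taken on the range of $\pi_>$.

In the norm $\sup_{k\ge k_0}r^{-k}|Z_k|$, the right side is a bounded linear function of the sequence $(R_j(Z_j))_j$, with a bound independent of $k_0$. For large $k_0$, therefore, $T$ is a contraction of the unit ball into itself. Its fixed point solves the recurrence. □

PROPOSITION 3.1. *For every sufficiently small $\delta>0$ there are $\alpha^*\in(5,6)$ and a sequence $(\theta_k,\eta_k)\to(\theta^*,\eta^*)$, defined for all large $k$, such that*
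$$(\theta_{k+1},\eta_{k+1})=\Phi(\theta_k,\eta_k,\rho^k,0)$$
*and the point $p_0$ of step $k$ has $v$-coordinate $11+\alpha^*\rho^k+o(\rho^k)$.*

*Proof.* We apply Lemma 3.2 to $\Phi$ with $\nu=0$, taking $(\theta^*,\eta^*)$ as the origin. The hypothesis on $\xi$ is the linear system
$$(\rho I-M)\xi=D_s\Phi(\theta^*,\eta^*,0,0).\tag{3.4}$$
We first solve it for $\delta=0$.

Write $\xi=(\tilde g,g)$, so that $\theta=\theta^*+s\tilde g$ and $\eta=\eta^*+sg$. System (3.4) says that $\tilde g=\bar g/\rho^2$ and that $\tilde\psi=\psi^*+\rho^2s\bar g$ satisfies (3.2) up to $O(s^2)$. The conditions at $y_\pm$ are $\rho^2g(y_\pm)=\rho g(y_\pm)$. They hold exactly when $g=\gamma v$ for a scalar $\gamma$. Then
$$\theta-\eta=H\Big(1-\frac v{B(s)}\Big),\qquad \eta-\tilde\psi=\rho H\Big(1+\frac v{B(\rho s)}\Big),$$
where
$$B(s)=\frac{H}{1+\rho^{-1}+s\gamma(1+\rho^{-2})}=11+\alpha s+O(s^2).$$
The number $\alpha$ is a fixed nonzero multiple of $\gamma$, and we use it as the unknown.

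Put $\tau-\eta=H\Lambda$. The affine function $\Lambda$ vanishes at $e_0$ and $e_1$, and it agrees with $1-v/B(s)$ at $e_2$. The remaining condition in (3.2) is
$$\partial\Lambda=\frac{8\rho}{B(\rho s)}+O(s^2).\tag{3.5}$$

The points $e_0,e_1,e_2$ move on the circle $|p|^2=650$. They satisfy, respectively, $v=B(s)$, $-2u+v-55=s\eta$ and $-2u+v-55=s\theta$. Since $\eta^*(-25,5)=42$ and $\theta^*(-19,17)=480/13$, their velocities at $s=0$ are
$$e_0'=\alpha\,(-\tfrac{11}{23},1),\qquad e_1'=(14,70),\qquad e_2'=-\tfrac{32}{13}(17,19).$$

Write $165\Lambda=u-8v+65+s\Lambda_1+O(s^2)$. Differentiating the three interpolation conditions gives
$$\Lambda_1(23,11)=\tfrac{195}{23}\alpha,\qquad \Lambda_1(-25,5)=546,\qquad \Lambda_1(-19,17)=\tfrac{255}{11}\alpha+\tfrac{4800}{13}.$$
We have $18(1,-8)=2(23,11)+11(-25,5)-13(-19,17)$, and the coefficients on the right sum to zero. Hence the first-order part of (3.5), multiplied by $18\cdot165$, is
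$$\tfrac{390}{23}\alpha+6006-\tfrac{3315}{11}\alpha-4800=-\tfrac{2535}{44}\alpha .$$
Its only solution is $\alpha=36984/6955=5.317\ldots$

Thus (3.4) has exactly one solution for $\delta=0$, so its matrix is nonsingular. For small $\delta$ it has a solution $\xi(\delta)$ that is continuous in $\delta$. Let $\alpha^*$ be the derivative at $s=0$ of the $v$-coordinate of $p_0$ along $(\theta^*,\eta^*)+s\xi(\delta)$. It is continuous in $\delta$ and equals $\alpha$ at $\delta=0$. Lemma 3.2 completes the proof. □

From now on we fix $\delta\in(0,1/10)$ small enough for all the statements above.

## 4. Infinite runs

### 4.1. THE RECURRENCE DESCRIBES THE ALGORITHM

Given $(\theta,\eta,s,\nu)$, let
$$J=\{(p,w)\mid -2u-v-55\le s\psi(p)\}.$$
This inequality is the sum of $G_1^-$ and $w\le s\psi$. It will be needed only to start the safeguarded implementation.

Let $W'$ be $W$ or $W\cap J$. We consider polytopes $Q$ with
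$$W'\cap\{0\le w\le s\min(\theta,\eta)\}\ \subseteq\ Q\ \subseteq\ W'\cap\{w\le s\min(\theta,\eta)\}.\tag{4.1}$$
The *roof* of $Q$ consists of its points with $w=s\min(\theta,\eta)$.

LEMMA 4.1. *Let $(\theta,\eta,s,\nu)$ be sufficiently close to $(\theta^*,\eta^*,0,0)$, with $s>0$ and $\nu\ge0$. Suppose that $p_0$ has $v$-coordinate $11+\alpha s$ with $5\le\alpha\le6$. Let $Q$ satisfy (4.1), and let $\hat f=0$ and $\varepsilon=2\delta s\nu$. Then:*

*(a) $x_0$ is a nondegenerate vertex of $Q$ and is strictly better than its three neighbors.*

*(b) The horizon vertices are the vertices of $Q$ on the roof, and all of them satisfy $q<0$.*

*(c) Program (2.1) has a unique solution, and the resulting cut is $w\le s\psi$.*

*(d) The reflection of $Q\cap\{w\le s\psi\}$ satisfies (4.1) with $W'=W$, the functions $\Phi(\theta,\eta,s,\nu)$ and the scale $\rho s$.*

*Proof.* All limits refer to $(\theta,\eta,s,\nu)\to(\theta^*,\eta^*,0,0)$ and are uniform in $\alpha$. The roof tends to $F\times\{0\}$. It has positive height because $37\pm v>0$ on $F$. The inequality $J$ matters only near $\bar p^*$.

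(a) In the magnified coordinates $(x-(p^*,0))/s$, the point $x_0$ is $(\alpha/2-24,\alpha,48)+o(1)$. It satisfies $G_2^+$ and $G_3^+$ strictly, so it is a nondegenerate vertex. Up to $o(1)$, its neighbors are
$$(-24,0,48),\qquad(-20,8,48),\qquad(156-22\alpha,\alpha,48).\tag{4.2}$$
The first two are reached along $G_1^+\cap\{w=s\eta\}$ and $G_1^+\cap\{w=s\theta\}$. The third, which we call $\tilde x$, is the point where the line $w=s\theta=s\eta$ leaves $W$ through $G_3^+$.

The first two edges have directions $(1-s,2,2s)+o(s)$ and $(1+s/\rho,2,-2s/\rho)+o(s)$. At a point of these edges with magnified $v$-coordinate $t$, the derivatives of $q/2$ in these directions are
$$s\big(\tfrac52t-2-2\delta\big)+o(s)\qquad\text{and}\qquad s\big(\tfrac52t-24-(22-2\delta)/\rho\big)+o(s).$$
The first is positive at the midpoint $t=\alpha/2+o(1)$ of its edge. The second is negative at the midpoint $t=(\alpha+8)/2+o(1)$ of its edge. As $q$ is quadratic, it is larger at $x_0$ than at both neighbors. Moreover,
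$$q(\tilde x)-q(x_0)=-44s\big(180-\tfrac{45}2\alpha\big)+o(s)<0 .$$

(b) The three edge rays at $x_0$ have the exit points of step 2 in Section 3.2. By (3.3), $x_0$ lies above the plane through them. So the concavity cut is $w\le s\tau$, and the apex is the point $o$ of step 3. Since $o\to o^*$, the apex is interior to $W'$ and lies above both roof planes.

A segment from $o$ to a point of $Q$ below the roof crosses the roof in the interior of $W'$. Such a point is therefore interior to $K$. A vertex on the roof lies on a facet whose inequality $o$ violates, and on one whose inequality $o$ satisfies strictly. Some positive combination of all its tight inequalities is thus tight at $o$. The resulting plane meets $Q$ only in that vertex, which is therefore a horizon vertex.

The roof vertices tend to corners of $F$, and only $b_\pm$ tend to $y_\pm$. On the lines (3.1) we have
$$q=2\delta(650\kappa_\pm-1)w+O(w^2).\tag{4.3}$$
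Hence $q<0$ at all roof vertices.

(c) The exit points of the edges of $K$ are $X_\pm$ and points whose heights have negative limits. At $X_\pm$ the quantity $s\tau(p)-w$ equals $s(\tau^*-\psi^*)(y_\pm)+o(s)$. By (3.3) it is positive, and it is smaller at $X_-$ than at $X_+$. So the hyperplane of (C3) is $\Pi$.

The line $G_4^-\cap\{w=s\eta\}$ contains an edge of $Q$, which spans a facet of $K$ together with $o$. Hence the hinge contains a side $[X_-,Y]$ of the polygon $K\cap\Pi$. The point $Y$ is one of the $\breve E_i$, and it tends to the corner of $F$ near $(-25.39,-0.82)$.

By (3.3), the gradient of $\tau-\psi$ tends to a positive multiple of $(8,1)$. It thus points from the projected hinge into the projected polygon. Therefore all $\breve E_i$ lie on or above the plane $w=s\psi$. All $E_i$ lie on or below this plane, and $x_0$ lies strictly above it. So $w\le s\psi$ corresponds to a feasible solution of (2.1).

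The plane $w=s\psi$ contains a point $x_0+\lambda c$ with $\lambda>0$, and this point tends to $(p^*,0)$. Write it as an affine combination $\lambda_+X_++\lambda_-X_-+\lambda_YY$. Evaluating $v$ in the limit gives $\lambda_Y<0$, and evaluating $8(u+a)+v$ gives $\lambda_+>0$. The point $X_-$ is both an $E_i$ and an $\breve E_i$. Every feasible $d$ therefore satisfies
$$\lambda c^{\mathsf T}d=\lambda_+d^{\mathsf T}(X_+-x_0)+\lambda_-+\lambda_Yd^{\mathsf T}(Y-x_0)\ge1 .$$
Equality holds exactly when the plane of $d$ contains $X_+$, $X_-$ and $Y$.

(d) Since $\psi^*=\rho^2\theta^*$, we have $\psi<\theta$ near $F$. The cut thus makes both $w\le s\theta$ and $J$ redundant. □

### 4.2. THE PLAIN ALGORITHM

Take the orbit of Proposition 3.1. Choose $k_0$ so large that, for $k\ge k_0$, the data $(\theta_k,\eta_k,\rho^k,0)$ stay in a compact subset of the open neighborhood required by Lemma 4.1, with $\alpha$ in a compact subset of $(5,6)$.

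Let $U$ be the left side of (4.1) for the data of index $k_0$ and $W'=W\cap J$. Its vertices are $(y_\pm,0)$, $b_\pm$, and points close to the other corners of $F$. So $U\subseteq L(0)$ if $k_0$ is large.

We now add a better point and a vertex for the first iteration. By (4.3), $W$ contains points with $w<0$ and $q>0$. It also has interior points with $w<0$ and $q<0$. Hence
$$\Sigma=\operatorname{int}W\cap\{q=0,\ w<0\}$$
is a nonempty open subset of the sphere.

Choose $z_0\in\Sigma$. Near another point of $\Sigma$ choose $x^*\in\operatorname{int}W$, with $w<0$ and $q(x^*)>0$, strictly on the inner side of the tangent plane at $z_0$. The compact set $U$ also lies strictly on that side.

Let $z_1,z_2,z_3\in\Sigma$ form a Euclidean equilateral triangle on a small circle around $z_0$. If the circle is small enough, $U\cup\{x^*\}$ is interior to the cone from $z_0$ over this triangle, and the plane of the triangle strictly separates it from $z_0$. Define
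$$P=\operatorname{conv}\big(U\cup\{x^*,z_0,z_1,z_2,z_3\}\big).\tag{4.4}$$
The added points lie in $W\cap\{w<0\}$, so they satisfy $J$ and lie below the roof. Thus $P$ satisfies (4.1).

THEOREM 4.1. *For the polytope (4.4), the objective $f=-q$ and $\varepsilon=0$, the plain algorithm has an infinite run in which no incumbent is globally optimal. Every vertex at which a cut is derived is nondegenerate and determines its cut uniquely.*

*Proof.* The vertex $z_0$ has the neighbors $z_1,z_2,z_3$, so it is a local optimum. Let the first search return it, which gives $\hat f=0$. The apex in (C2) is $z_0$ itself, and the cut is the concavity cut through $z_1,z_2,z_3$. It leaves $U$ intact, so (4.1) still holds.

From then on apply Lemma 4.1 for $k=k_0,k_0+1,\dots$, reflecting after each step. All local optima and horizon vertices met have $f>0$, so the incumbent value remains $0$. But $f(x^*)<0$. □

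Let $P^\circ$ be defined like $P$, but with $W'=W$.

COROLLARY 4.1. *There is $c_0>0$ such that, for every sufficiently small $\varepsilon>0$, the plain algorithm with tolerance $\varepsilon$ has a run on $P^\circ$ with at least $c_0\log(1/\varepsilon)$ cuts.*

*Proof.* Start at $z_0$. For small $\varepsilon$ the horizon vertices are $z_1,z_2,z_3$, and both $E_i$ and $\breve E_i$ tend to $z_i$ as $\varepsilon\to0$. So the first cut leaves $U$ intact.

As long as Lemma 4.1 applies, the run then follows $\Phi$ from $(\theta_{k_0},\eta_{k_0})$ with $\nu_k=\varepsilon/(2\delta\rho^k)$. Since $\Phi$ is Lipschitz, both $\nu_k$ and the distance from the exact orbit are at most $\varepsilon\Gamma^k$ for a constant $\Gamma>1$. The point $p_0$ is a Lipschitz function of $(\theta,\eta)$. So the hypotheses of the lemma persist while $\varepsilon\Gamma^k\le c_1\rho^k$, for a constant $c_1>0$. This holds for $\Omega(\log(1/\varepsilon))$ steps. □

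### 4.3. THE SAFEGUARDED IMPLEMENTATION

THEOREM 4.2. *For every $\varphi_1>0$, the polytope (4.4) has an irredundant description $Ax\le b$ for which the run of Theorem 4.1 is a run of the safeguarded implementation. Hence Theorem 4.1 of Porembski (2002) is false as stated.*

*Proof.* Call the iteration that uses $(\theta_k,\eta_k)$ *stage $k$*. Undoing the reflections, write its roof as $w=\min(h_{k-1},h_k)$. Then $h_k/\rho^k$ is close to $37\pm v$, with alternating signs, and $h_{k+2}<h_k$ near $F$. Fix an irredundant description of $P$ containing $G_1^\pm$ as written in Section 3.1.

*The first three iterations.* The point $z_0$ and the point cut in stage $k_0$ are vertices of $P$. The point cut in stage $k_0+1$ lies on $G_1^-$, $w=h_{k_0}$ and $w=h_{k_0+1}$. Equivalently, it is the common point of $G_1^-$, $w=h_{k_0}$ and $\operatorname{bd}J$, so it is also a vertex of $P$. If $\varphi$ is smaller than all positive slacks at these three points, case (I1) produces the required cuts.

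*The later horizon vertices.* Let $k\ge k_0+2$. The roof lies strictly below $h_{k_0-1}$ and $h_{k_0}$. Near $\bar p^*$ it also lies strictly below $h_{k_0+1}$, because $h_{k_0+2}<h_{k_0+1}$ there. Hence it misses $\operatorname{bd}J$, and $P$ coincides with $W$ near each roof vertex.

The roof vertices are thus $x_0$, which lies only on a facet $G_1^\pm$ of $P$, the point $\tilde x$, which lies only on a facet $G_3^\pm$, and one point on each of the ten rising edges of $W$. The points added in (4.4) are interior to $W$. Each of these ten edges therefore meets $P$ in an edge of $U$. Its lower endpoint is a corner of $F$, and both its endpoints have $f\ge0$.

*Slacks.* There is $c_1>0$ such that every nonzero slack at a roof vertex of stage $k\ge k_0+2$ is at least $c_1\rho^k$. To see this, fix the parity of $k$. Each roof vertex has the form $y+\rho^k(g+o(1))$ for a corner $y$ of $F$. The vector $g$ points into the relative interior of the edge or facet of $P$ that carries the vertex; for $x_0$ and $\tilde x$ this follows from the magnified coordinates in Lemma 4.1(a). A row tight at $y$ either is tight on that whole face or has a positive slack derivative along $g$. The slacks of the other rows have positive limits. This proves the claim.

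For the two rows $G_1^\pm$, the nonzero slacks at roof vertices are bounded below by a constant $c_2>0$, with one exception. At $\tilde x$, the row containing $x_0$ has, by (4.2), the positive slack
$$\sigma_k=\rho^k\big(360-45\alpha^*+o(1)\big).$$

*Scaling.* Choose an initial threshold $\varphi'\in(0,c_2)$ small enough for the first three iterations. Choose $C$ with $\varphi'\le C\rho^{k_0+2}$ and $\sigma_{k-1}\le C\rho^k$ for all $k>k_0+2$. Multiply all rows except $G_1^\pm$ by a number greater than $\max\{1,C/c_1\}$.

*Induction.* Suppose that $\varphi\le C\rho^k$ at the start of stage $k\ge k_0+2$. At every roof vertex other than $\tilde x$, the near rows are then exactly the tight rows. So $x_0$ passes by (I3), and the ten points on edges pass by (I2).

Consider $\tilde x$, say on the side $v>0$. While $\varphi\ge\sigma_k$, its near rows are $G_1^+$ and $G_3^+$. They define the edge of $P$ that starts at $(p^*,0)$ in the direction $(-20,8,48)$. By (4.2), the Euclidean inner product of this direction with $\tilde x-(p^*,0)$ is
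$$\rho^k\big(448\alpha^*-3120+2304\delta^4+o(1)\big).$$
Since $\alpha^*<6$, this is negative for all $k\ge k_0$ if $k_0$ was chosen large enough. The orthogonal projection of $\tilde x$ therefore misses the edge, and (I2) halves $\varphi$ until $\varphi<\sigma_k$. Then $\tilde x$ passes by (I3).

All points have now passed, so the cut is made at $x_0$. The next stage starts with $\varphi<\sigma_k\le C\rho^{k+1}$, which completes the induction. Multiplying the whole system by $\varphi_1/\varphi'$ gives the result for the prescribed initial threshold. □

The example locates the gap in the published proof. That proof assumes that $\varphi$ is no longer reduced once it is small enough to satisfy its inequality (4.26). Near a vertex of $P$, however, the situation in which (I2) reduces $\varphi$ can recur at every scale. Here the reductions near $p^*$ and $\bar p^*$ keep the threshold too small to detect $y_\pm$.

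## 5. A finite implementation

The idea behind Porembski's safeguards can be implemented without a threshold, using the familiar device of guessing tight constraints from sorted slacks.

To *test* a point $x$, order the rows of $Ax\le b$ by nondecreasing slack at $x$. For each $j$, consider the face of $P$ on which the first $j$ rows are tight. The test *succeeds* if one of these faces is a vertex or an edge and has a vertex $y\in P_k$ with $f(y)\le\hat f$.

An iteration with $\varepsilon=0$ now runs as follows.

1. Find a local optimum $x_0$, update the incumbent, and test $x_0$.
2. If the test fails, carry out (C1)–(C3). Test one horizon vertex $x'$ whose edge attains the minimum in (C3).
3. If a test yields a vertex $y$, or (C2) yields a horizon vertex $y$ with $f(y)<\hat f$, restart the search at $y$. Update the incumbent and add a concavity cut at the local optimum reached. Otherwise add the cut (C4).

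THEOREM 5.1. *If FC holds for all incumbent values, this algorithm terminates with a global optimum of (1.1). This is true in every dimension, for every scaling of the rows and for every choice of local optima.*

*Proof.* Let $L=L(\hat f)$, and let $R$ be the polytope spanned by the points of $L$ on edges of $P$. If $S$ is the closure of the halfspace removed by an earlier cut, then $P\cap S\subseteq L$ by validity. All vertices of $P\cap S$ lie on edges of $P$, so $P\cap S\subseteq R$. Thus each vertex of $P_k$ is a vertex of $P$ or belongs to $R$ (cf. Porembski, 2002, Proposition 3.1).

It follows that all incumbents are vertices of $P$, and that every concavity cut in step 3 removes a vertex of $P$. In an infinite run, therefore, $\hat f$ is eventually constant and all tests eventually fail. From then on $x_0,x'\in R$.

We claim that $x_0$ and $x'$ eventually stay at a distance of at least some $r>0$ from $\operatorname{bd}L$. Otherwise a subsequence of tested points converges to a point $y\in R\cap\operatorname{bd}L$.

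By FC, the midpoint of two distinct vertices of $R$ is interior to $L$. Every point of $R$ other than a vertex is a convex combination, within $R$, that gives positive weight to such a midpoint. Hence $y$ is a vertex of $R$. There are two possibilities.

- The point $y$ is a vertex of $P$. Then $f(y)=\hat f$, and $y$ lies in every $P_k$ because these polytopes are closed and nested.
- The point $y$ lies in the relative interior of an edge of $P$ with an endpoint outside $L$. That endpoint lies in every $P_k$ by validity.

Near $y$, the rows tight at $y$ precede all others in the ordering. So the test eventually succeeds in both cases. This contradiction proves the claim.

We finish with the depth argument that underlies cone adaptation. Let $D$ be the diameter of $L$, and put $\hat c=c/\|c\|$. Then $\hat c^{\mathsf T}(x'-x_0)\ge0$ and $\hat c^{\mathsf T}(x'-o)\ge\|x_0-o\|\ge r$. The exit point belonging to $x'$ is $x'+\mu(x'-o)$ with $\mu\ge r/D$. Hence $\beta/\|c\|\ge r^2/D$.

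The ray from $o$ through $x_0$ meets the convex hull of the $E_i$ beyond $x_0$. So the solution of (2.1) has $c^{\mathsf T}d>0$, and thus $d^{\mathsf T}(o-x_0)<0$. Together with the constraints at the $\breve E_i$, this shows that the cut removes all $x\in K$ with $c^{\mathsf T}(x-x_0)<\beta$.

The later local optima therefore have pairwise distances of at least $r^2/D$, which is impossible in the bounded set $P$. So the run is finite. Since all cuts are valid, the last incumbent is globally optimal. □
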